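# Voltage Control of the Lossy Boost Converter: Time-invariant Feedback vs. an Integrator with Sinusoidal Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Ortega and Griñó proved that their voltage-fed PI never stabilizes the minimal-current equilibrium of the Boost converter. The load-independent alternatives they discuss need a lossless inductor. We study how far this can be improved when both the load and the inductor resistance are unknown. We use the averaged model with a resistive load, and assume that the source voltage and the inductance-capacitance product are known.

First, we prove two lower bounds for $C^1$ *time-invariant* voltage feedback that must work for an interval of efficiencies and for arbitrarily heavy loads. No controller of any order achieves both global asymptotic and local exponential stability. No controller of order one achieves even global asymptotic stability.

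Second, we show that a clock removes both obstructions. The controller is one integrator with a small *zero-mean sinusoidal gain*, followed by a sigmoid. Fix any margin from the maximum power limit and any positive lower bound on the total damping. A single tuning then makes the minimal-current equilibrium globally asymptotically and locally exponentially stable for this whole unbounded family of converters. The local statement needs no bound on the damping. For heavy loads, the start-up time is optimal up to a factor independent of the load and the resistance.

## 1 Introduction

Regulating a Boost converter from its output voltage alone is difficult because the model is bilinear and non-minimum phase. The inductor resistance adds a further difficulty. Each feasible voltage then corresponds to two equilibria, and only the one with the smaller current is useful.

Fang, Ortega and Griñó [1] showed that a PI, with their sign convention and positive gains, leaves this equilibrium unstable. They contrast it with three passivity-based controllers. Two are static, the first going back to [2]. They need no knowledge of the load, but assume that the resistance is zero. The third, from [3], allows a resistance but uses an observer built on the circuit parameters. The extension of the static designs to a lossy inductor is left open in [1].

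Later work [4] covers more general loads, again without losses. The closest result to ours is that of He, Liu and Zhang [5], who model the losses as a constant disturbance and add an integrator to a static law. Their result is local. For a resistive load, their range of admissible integral gains shrinks to zero as the load becomes very light or very heavy. A plant-dependent gain bound is typical of low-gain integral control [6]. For stable linear plants it can be avoided by adapting the gain [7], which gives convergence of the output rather than asymptotic stability of an equilibrium of the whole loop.

We ask whether *one fixed* voltage controller can stabilize the minimal-current equilibrium globally, with unknown losses and no upper bound on the load. Proposition 1 shows that a first-order $C^1$ time-invariant controller cannot, and that one of higher order cannot do so with local exponential stability. Proposition 2 shows that

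$$\dot z=\eta\cos(\omega t)\,(y-y_\star),\qquad u=\sigma(z),$$

with $\sigma$ a sigmoid, does achieve this. It requires a margin from the maximum power limit and, for the global claim, a positive lower bound on the damping.

It is well known that periodic feedback can outperform time-invariant feedback [8, 9, 10], and that zero-mean oscillations can produce a useful drift [11]. Logistic integrators appear in [12], and our first-order obstruction uses the isolating blocks of [13]. What is specific to the converter is that the drift has the correct sign and scales with the slowest decay rate of the unknown circuit. Standard averaging does not suffice to exploit this, because that rate is not bounded away from zero.

Section 2 recalls the model. Section 3 proves the lower bounds, Section 4 analyzes the periodic controller, and Section 5 lists what remains open. The longest estimate is deferred to Appendix A.

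## 2 Boost Model and Some Properties

### 2.1 The scaled model and its power balance

We use the scaled averaged model of [1],

$$\dot x_1=1-d_1x_1-ux_2,\qquad \dot x_2=-d_2x_2+ux_1,\qquad y=x_2. \tag{1}$$

Here $x_1$ is the inductor current, $x_2$ is the output voltage and $u$ is the control. The unknown constants $d_1\ge0$ and $d_2>0$ are the scaled resistance and load conductance. The voltage unit is the source voltage, and the time unit is the square root of the inductance-capacitance product. We fix a reference $y_\star>1$ and put

$$\rho:=d_1d_2,\qquad D:=d_1+d_2,\qquad a:=\frac1{2y_\star}.$$

For every control,

$$\frac{d}{dt}\frac{|x|^2}{2}=x_1-d_1x_1^2-d_2x_2^2. \tag{2}$$

### 2.2 The minimal-current equilibrium

A constant input $u=s>0$ produces the steady-state voltage $Y(s):=s/(\rho+s^2)$. Below the maximum power limit, that is, for $\rho<a^2$, the minimal-current equilibrium with $y=y_\star$ is

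$$\bar u=a+\sqrt{a^2-\rho}\in(a,2a],\qquad \bar x=(d_2y_\star/\bar u,\;y_\star).$$

Its efficiency is $d_2y_\star^2/\bar x_1=\bar uy_\star$, which depends on the circuit only through $\rho$. For $\gamma\in(0,1)$, the converters with margin $\gamma$ form the unbounded set

$$\mathcal P_\gamma:=\{(d_1,d_2):\ d_1\ge0,\ d_2>0,\ \rho\le(1-\gamma)a^2\}.$$

### 2.3 Frequency response below resonance

Linearizing (1) at the steady state for $u=s$ gives the transfer function

$$p(\lambda,s)=\frac{d_2\lambda+\rho-s^2}{(\rho+s^2)(\lambda^2+D\lambda+\rho+s^2)},\qquad p(0,s)=Y'(s). \tag{3}$$

**Lemma 1.** Fix $\gamma\in(0,1)$ and $\omega\in(0,a)$. There are $c,C>0$ such that, on $\mathcal P_\gamma$ and for all $s\in[a,1]$,

$$c\le -Y'(s)\le C,\qquad \frac{cD}{1+D^2}\le \operatorname{Im}p(i\omega,s)\le\frac{CD}{1+D^2}.$$

*Proof.* From (3), $Y'(s)=(\rho-s^2)/(\rho+s^2)^2$ and

$$\operatorname{Im}p(i\omega,s)=\frac{\omega\,[\,d_2(2s^2-\omega^2)+d_1(s^2-\rho)\,]}{(\rho+s^2)\,[\,(\rho+s^2-\omega^2)^2+\omega^2D^2\,]}.$$

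Now use $s^2-\rho\ge\gamma a^2$ and $s^2-\omega^2\ge a^2-\omega^2>0$. ∎

## 3 Lower Bounds for Time-invariant Voltage Feedback

Consider controllers

$$\dot z=f(z,y),\qquad u=h(z,y),\qquad z\in\mathbb R^n, \tag{4}$$

where $f$ and $h$ are $C^1$, at least for $y>0$. No constraint is placed on $u$. The case $n=1$ includes every $C^1$ nonlinear PI, with gains of either sign and with or without anti-windup.

We say that (4) *regulates* a converter if the closed loop has an asymptotically stable equilibrium $(\bar x,\bar z)$ that attracts every solution whose $x$-component stays in the open positive quadrant for all $t\geq0$. Global asymptotic stability implies this property.

**Proposition 1.** Let $I\subset(0,a^2)$ be a nonempty open interval and let $d_0>0$. Define the family of heavily loaded converters

$$\mathcal H:=\{(d_1,d_2):\ \rho\in I,\ d_2\ge d_0\}.$$

**N1** No controller (4), of any order, regulates every converter in $\mathcal H$ with a locally exponentially stable equilibrium.

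**N2** No controller (4) with $n\le1$ regulates every converter in $\mathcal H$.

*Proof.* Suppose that (4) regulates all of $\mathcal H$. The closed-loop equilibria in the positive quadrant correspond to the solutions of

$$f(z,y)=0,\qquad \frac{h(z,y)}{y}-h(z,y)^2=\rho,\qquad y>0,\quad h(z,y)>0. \tag{5}$$

These conditions involve the circuit only through $\rho$. Hence, for each $\rho\in I$, they have exactly one solution $(\bar z(\rho),y_\star)$, and

$$f(\bar z(\rho),y_\star)=0,\qquad h(\bar z(\rho),y_\star)=\bar u(\rho). \tag{6}$$

Since $\bar u'(\rho)<0$, this excludes $n=0$.

Evaluate the derivatives of $f$ and $h$ at the equilibrium. Define the polynomials

$$\alpha(\lambda):=\det(\lambda I_n-f_z),\qquad \nu(\lambda):=\alpha(\lambda)\,[h_y+h_z(\lambda I_n-f_z)^{-1}f_y].$$

For fixed $\rho$ they do not depend on $d_2$. By (3), the closed-loop characteristic polynomial is

$$\chi(\lambda)=(\lambda^2+D\lambda+\rho+\bar u^2)\,\alpha(\lambda)-\frac{d_2\lambda+\rho-\bar u^2}{\rho+\bar u^2}\,\nu(\lambda). \tag{7}$$

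**Case of arbitrary order.** Exponential stability makes $\chi$ Hurwitz. The implicit function theorem then shows that $\bar z(\rho)$ is $C^1$. Differentiating (6) gives $f_z\bar z'=0$ and $h_z\bar z'\ne0$, so $\alpha(0)=0$.

Fix $\rho$. The number $\chi(0)=(\bar u^2-\rho)\nu(0)/(\rho+\bar u^2)$ is positive and independent of $d_2$. On the other hand, (7) gives

$$\chi\Big(\frac{2(\bar u^2-\rho)}{d_2}\Big)\longrightarrow-\chi(0)<0\qquad(d_2\to\infty).$$

So $\chi$ has a positive root for large $d_2$. This proves **N1**.

**Case of order one.** We use the fact that an asymptotically stable equilibrium of a $C^1$ vector field in $\mathbb R^k$ has index $(-1)^k$ [14, §52].

*Step 1: the controller integrates the error with a definite sign.* A zero of nonzero index persists under small changes of $\rho$. By uniqueness, $\bar z(\rho)$ is therefore continuous. By (6) it is injective, so $\bar z(I)$ is an open interval. On this interval $f(\cdot,y_\star)$ vanishes and $h(\cdot,y_\star)$ is not constant.

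Fix $\rho\in I$ with $h_z(\bar z,y_\star)\neq0$. Replacing $z$ by $-z$ if necessary, we may assume that $h_z>0$ on a small rectangle centered at $(\bar z,y_\star)$. Shrink the rectangle so that, on it, $z\in\bar z(I)$, $y>0$, $h>0$ and $h/y-h^2\in I$. Every zero of $f$ in the rectangle then solves (5) for some parameter in $I$. Thus $f$ vanishes there exactly when $y=y_\star$.

If $f$ had the same sign on both sides of this line, the closed-loop vector field would omit a direction near the equilibrium, and the index would be $0$.

If $f$ had the sign of $y_\star-y$, we could deform it linearly into $y_\star-y$ without changing the zeros. For the deformed controller, $\alpha(\lambda)=\lambda$ and $\nu(0)=-h_z$. Then (7) gives $\chi(0)<0$, so the index would be $+1$.

The index is $-1$. Therefore, on the rectangle,

$$\operatorname{sign}f(z,y)=\operatorname{sign}(y-y_\star). \tag{8}$$

*Step 2: an isolating block.* Put $\varepsilon:=1/d_2$, $\xi:=x_1/d_2$, $J:=|x|/d_2$ and $\Pi(\xi):=\xi-\rho\xi^2$. From (1) and (2),

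$$\dot\xi=\varepsilon(1-\rho\xi-hy),\qquad \varepsilon\dot y=h\xi-y,\qquad J\dot J=\varepsilon\,[\Pi(\xi)-y^2].$$

At $\bar\xi:=y_\star/\bar u$ we have $\Pi(\bar\xi)=y_\star^2$ and $\Pi'(\bar\xi)=\bar\xi(\bar u^2-\rho)>0$. In the coordinates $(z,J,y)$, with $x_1>0$, consider the box

$$\mathcal B:=\{|z-\bar z|\le b_1,\ \ |J-\bar\xi|\le b_2,\ \ |y-y_\star|\le b_3\}.$$

Choose $b_1$, then $b_2$, then $b_3$ small, independently of $\varepsilon$. We can arrange that $J>0$, that $(z,y)$ lies in the rectangle of Step 1, and that

$$\pm(hJ-y)>0\ \text{ on } z=\bar z\pm b_1,\qquad \pm(\Pi(J)-y^2)>0\ \text{ on } J=\bar\xi\pm b_2 .$$

On $\mathcal B$ we have $\xi=\sqrt{J^2-\varepsilon^2y^2}=J+O(\varepsilon^2)$. For small $\varepsilon$, these inequalities thus also hold with $\xi$ in place of $J$ in $hJ$ and $\Pi(J)$. Moreover, $\mathcal B$ lies over the positive quadrant and contains the equilibrium in its interior.

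We claim that, for small $\varepsilon$, a solution lying in $\mathcal B$ during an open time interval cannot touch $\partial\mathcal B$ during that interval.

- On $J=\bar\xi\pm b_2$ we have $\pm\dot J>0$, so the solution would leave.
- At a contact with $y=y_\star\pm b_3$ we would have $\dot y=0$ and $\pm\ddot y\le0$. But $\dot y=0$ gives $\varepsilon\ddot y=\xi h_zf+h\dot\xi=\xi h_zf+O(\varepsilon)$. By (8) and compactness, $\pm\xi h_zf$ has a positive lower bound on this face that is independent of $\varepsilon$. This is a contradiction.
- At a contact with $z=\bar z\pm b_1$ we would have $f=0$, hence $y=y_\star$. Since $\pm\dot y>0$ there, (8) gives $\pm\dot z>0$ immediately afterwards, and the solution would leave.

*Step 3: connectedness.* Let $\Omega$ be the closed set of points whose forward orbit stays in $\mathcal B$. By Step 2, an orbit starting in $\Omega\cap\operatorname{int}\mathcal B$ stays in the interior. By hypothesis it converges to the equilibrium. Stability and continuous dependence then keep all nearby orbits in $\mathcal B$.

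So $\Omega\cap\operatorname{int}\mathcal B$ is nonempty, open and closed in $\operatorname{int}\mathcal B$. It follows that $\Omega=\mathcal B$. This is impossible, because orbits leave through $J=\bar\xi\pm b_2$. Claim **N2** is proved. ∎

**Remark 1.** Claim **N1** is a form of the familiar limitation imposed by a slow right-half-plane zero. Claim **N2** cannot be detected by a local stability test. Indeed, take $\dot z=(y-y_\star)^3$ and $u=\sigma(z)$, with $\sigma$ as in (9) below. On the center manifold,

$$\dot z=[\sigma'(\bar z)Y'(\bar u)]^3(z-\bar z)^3+O(|z-\bar z|^4).$$

Since $Y'(\bar u)<0$, this controller is locally asymptotically stabilizing for *every* converter with $\rho<a^2$. By **N2**, it fails to be globally stabilizing for some of them.

## 4 Voltage Feedback with a Sinusoidal Integral Gain

Fix $\gamma\in(0,1)$ and $\omega\in(0,a)$ such that $2/(\omega y_\star)$ is not an integer. One choice is $\omega=4/(9y_\star)$. Put $T:=2\pi/\omega$. The controller is

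$$\dot z=\eta\cos(\omega t)\,(y-y_\star),\qquad u=\sigma(z):=a+\frac{1-a}{1+e^{-z}}. \tag{9}$$

It keeps $u$ in $(a,1)$, so all solutions exist for all future times. The point $(\bar x,\bar z)$, with $\bar z:=\sigma^{-1}(\bar u)$, is a constant solution. In particular, the controller leaves no oscillation in steady state.

From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $y_\star$, $\omega$ and $\gamma$, unless stated otherwise. They may change from line to line.

### 4.1 Estimates that are uniform in the circuit parameters

In this subsection $(d_1,d_2)\in\mathcal P_\gamma$ and $D\ge\gamma$. Put $\varepsilon:=1/\max(d_1,d_2)\le2/\gamma$. Note that $\varepsilon$ is comparable to $D/(1+D^2)$. We introduce coordinates as follows.

- If $d_2\ge d_1$, let $w:=(x_1/d_2,\ x_2)$ and $\beta(u):=1$. Then $y=w_2$.
- If $d_1>d_2$, let $w:=(x_2,\ 1-d_1x_1)$ and $\beta(u):=u$. Then $y=w_1$.

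In both cases (1) becomes

$$\dot w=A(u)w+\begin{bmatrix}\varepsilon\beta(u)\\0\end{bmatrix},\qquad A(u):=\begin{bmatrix}-\varepsilon\rho&-\varepsilon u\\ u/\varepsilon&-1/\varepsilon\end{bmatrix}. \tag{10}$$

Its steady state for $u=s$ is $W(s):=\beta(s)\,(1,s)/(\rho+s^2)$.

**Lemma 2.**

**F1** There is $M$, depending only on $y_\star$ and $\gamma$, such that every solution of (10) with $u(t)\in[a,1]$ satisfies $|w(t)|\le M$ for all large $t$. If $w(0)=0$, this holds for all $t\ge0$.

**F2** There is a norm $\|v\|$ on $\mathbb R^2$, uniformly comparable to $|v_1|+\varepsilon|v_2|$, such that for all $s\in[a,1]$

$$\|e^{TA(s)}v\|\le\|v\|-c\varepsilon|v|,\qquad |(e^{TA(s)}v)_2|\le\theta|v_2|+C\|v\|,$$

where $\theta:=e^{-\gamma T/2}<1$.

*Proof.* Let $Q(v):=v_1^2+\varepsilon^2v_2^2-k_1\varepsilon^2v_1v_2$. Along $\dot v=A(u(t))v$,

$$\dot Q/\varepsilon=-(2\rho+k_1u)v_1^2-(2-k_1\varepsilon^2u)v_2^2+k_1(1+\varepsilon^2\rho)v_1v_2 .$$

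For a small fixed $k_1>0$, the right-hand side is at most $-c|v|^2$, and $N:=\sqrt Q$ is a norm comparable to $|v_1|+\varepsilon|v_2|$. Hence $N(v(t))\le e^{-c\varepsilon t}N(v(0))$. Variation of constants gives $N(w(t))\le e^{-c\varepsilon t}N(w(0))+C$. This bounds $w_1$. The equation $\varepsilon\dot w_2=-w_2+uw_1$ then bounds $w_2$, which proves **F1**.

The same equation gives $|v_2(T)|\le\theta|v_2(0)|+CN(v(0))$. Put $\|v\|:=N(v)+k_2\varepsilon|v_2|$. Then

$$\|e^{TA(s)}v\|\le\|v\|-(c-Ck_2)\varepsilon N(v)-k_2(1-\theta)\varepsilon|v_2|,$$

and **F2** follows for a small fixed $k_2>0$. ∎

For $z\in\mathbb R$, write

$$s:=\sigma(z),\qquad g:=\sigma'(z),\qquad m:=Y(s)-y_\star .$$

The input vector of the linearization of (10) at $W(s)$, and its frequency response, are

$$b(s):=\big(\varepsilon(\beta'(s)-W_2(s)),\ W_1(s)/\varepsilon\big),\qquad q(s):=(i\omega I_2-A(s))^{-1}b(s).$$

The output component of $q(s)$ is $p(i\omega,s)$. The determinant of $i\omega I_2-A(s)$ is $\rho+s^2-\omega^2+i\omega D$, whose modulus is at least $\omega/\varepsilon$. The product of the adjugate with $b(s)$ is $O(1/\varepsilon)$, and so is its $s$-derivative. Therefore $q$ and $q'$ are uniformly bounded.

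We measure the state of the circuit by

$$r:=w-W(s)-\eta\,\Gamma(z),\qquad \Gamma(z):=\frac{gm}{\omega}\operatorname{Im}q(s).$$

For $|\eta|\le1$, the map $z\mapsto W(\sigma(z))+\eta\Gamma(z)$ is uniformly bounded and uniformly Lipschitz. In particular, $|w|\le M$ implies $|r|\le M_1$ for a uniform constant $M_1>0$.

**Lemma 3.** There is $\eta_1>0$, depending only on $y_\star$, $\omega$ and $\gamma$, with the following property. Let $0<\eta\le\eta_1$. Start (9), (10) at $t=0$ from any $z\in\mathbb R$ and $|r|\le M_1$. Then the values $z^+,r^+$ at time $T$ satisfy

$$z^+-z=\eta^2\,\frac{T}{2\omega}\operatorname{Im}p(i\omega,s)\,gm+O\big(\varepsilon(\eta|r|+\eta^3g|m|)\big), \tag{11}$$

$$\|r^+-e^{TA(s)}r\|\le C\varepsilon\,(\eta|r|+\eta^2g|m|). \tag{12}$$

Moreover, $|w(t)-W(s)|\le C(|r|+g|m|)$ on $[0,T]$.

The proof is in Appendix A. The essential point is the factor $\varepsilon$ in both remainders. By Lemma 1, the leading term of (11) is only of order $\varepsilon\eta^2$. Without that factor, the admissible $\eta$ would depend on the circuit.

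### 4.2 Stability of the minimal-current equilibrium

**Proposition 2.** Fix $y_\star>1$, and fix $\gamma$ and $\omega$ as above. There are $\eta_0,c,C>0$, depending only on these three numbers, such that the following holds for every $\eta\in(0,\eta_0]$ and every $(d_1,d_2)\in\mathcal P_\gamma$.

**C1** The equilibrium $(\bar x,\bar z)$ of (1), (9) is locally exponentially stable, with decay rate at least $c\,\eta^2D/(1+D^2)$.

**C2** If $D\ge\gamma$, it is globally asymptotically stable in $\mathbb R^3$.

**C3** If $d_2\ge1$, the solution with $x(0)=0$ and $z(0)=0$ satisfies

$$\Big|\frac{x_1(t)}{\bar x_1}-1\Big|+|y(t)-y_\star|\le\frac C\eta\,e^{-c\eta^2t/d_2}\qquad(t\ge0).$$

*Proof.*

**Case of damping bounded below.** Let $D\ge\gamma$. By Lemma 1, $m$ and $z-\bar z$ have opposite signs, and $|m|\le C|z-\bar z|$. Also, $\operatorname{Im}p(i\omega,s)$ is comparable to $\varepsilon$. For small $\eta$, the leading term of (11) thus moves $z$ towards $\bar z$ without passing it. For $|r|\le M_1$, Lemmas 2 and 3 give

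$$|z^+-\bar z|\le|z-\bar z|-c\varepsilon\eta^2g|m|+C_1\varepsilon(\eta|r|+\eta^3g|m|),$$

$$\|r^+\|\le\|r\|-c_1\varepsilon|r|+C\varepsilon(\eta|r|+\eta^2g|m|).$$

Define

$$V:=|z-\bar z|+K\eta\|r\|,\qquad K:=(C_1+2)/c_1 .$$

For $\eta$ below a uniform threshold,

$$V^+\le V-c\varepsilon\,(\eta^2g|m|+\eta|r|). \tag{13}$$

Since $\bar u\in[a(1+\sqrt\gamma),2a]$, the point $\bar z$ lies in a fixed compact set. For each $B>0$ we therefore have $g|m|\ge c_B|z-\bar z|$ on $|z-\bar z|\le B$, with $c_B>0$ independent of the circuit. As $\|r\|\le C|r|$, after reducing $c_B$ we obtain

$$V^+\le(1-c_B\,\varepsilon\eta^2)\,V\qquad\text{if } |z-\bar z|\le B,\ |r|\le M_1. \tag{14}$$

Small sublevel sets of $V$ lie in this region with $B=1$. This proves **C1** in the present case.

By **F1**, every solution eventually satisfies $|r|\le M_1$ at all multiples of $T$. From then on, (13) keeps $z$ bounded at these times, and (14) gives $V\to0$. Continuity of the flow over one period completes the proof of **C2**.

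For **C3**, note that $d_2\ge1$ implies $d_2>d_1$, so $\varepsilon=1/d_2$ and $w(0)=0$. Hence $|r|\le M_1$ at all times, and $V(0)\le C$. By (13) and (14),

$$V(kT)\le Ce^{-c\varepsilon\eta^2k}.$$

This controls $|z-\bar z|+|r_1|\le CV/\eta$. Next, **F2** and (12) give

$$|r_2^+|\le(\theta+C\eta)|r_2|+CV/\eta .$$

For small $\eta$, the factor $\theta+C\eta$ is smaller than $e^{-c\varepsilon\eta^2}$ by a fixed amount. So $|r_2(kT)|\le C\eta^{-1}e^{-c\varepsilon\eta^2k}$ as well. The last assertion of Lemma 3 covers the intermediate times, and **C3** follows.

**Case of light damping.** It remains to prove **C1** for small $D$. With $\bar g:=\sigma'(\bar z)$, the linearized closed loop is

$$\dot v_1=-d_1v_1-\bar uv_2-y_\star\bar gv_3,\qquad \dot v_2=\bar uv_1-d_2v_2+\bar x_1\bar gv_3,\qquad \dot v_3=\eta\cos(\omega t)v_2 .$$

Write $d:=(d_1,d_2)$. The coefficients extend analytically to a neighborhood of $(\eta,d)=0$ in $\mathbb R^3$. At that point the Floquet multipliers are $1$ and $e^{\pm iT/y_\star}$. They are distinct because $2/(\omega y_\star)$ is not an integer. They therefore continue analytically as a real multiplier $\mu_0$ and a conjugate pair $\mu_\pm$.

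At $d=0$ we have $\bar x_1=0$, and the map

$$v(t)\mapsto\operatorname{diag}(-1,1,1)\,v(T/2-t)$$

takes solutions to solutions. The set of multipliers is then invariant under $\mu\mapsto1/\mu$, and also under conjugation. Since the three multipliers stay apart, $\mu_0=1$ and $|\mu_\pm|=1$ for $d=0$ and all small $\eta$.

At $\eta=0$ we have $|\mu_\pm|=e^{-DT/2}$. So the analytic function $\ln|\mu_\pm|+DT/2$ vanishes both on $d=0$ and on $\eta=0$. Hence

$$\ln|\mu_\pm|=-DT/2+O(\eta|d|). \tag{15}$$

To expand $\mu_0$, normalize its Floquet solution by $v_3(0)=1$, and write it as $v=v^0+\eta v^1+\cdots$. The term $v^0$ is constant, with $v_2^0=\bar gY'(\bar u)$. Consequently,

$$\mu_0=1+\eta\int_0^T\cos(\omega t)\,v_2\,dt=1+O(\eta^2),$$

so $v^1$ is $T$-periodic. We have $v^1_3=\bar gY'(\bar u)\sin(\omega t)/\omega$. The unique periodic response of the circuit to this input is

$$v^1_2=\bar g^2Y'(\bar u)\operatorname{Im}[e^{i\omega t}p(i\omega,\bar u)]/\omega .$$

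Since $\mu_0-1$ vanishes identically on $d=0$, we conclude that

$$\mu_0=1+\eta^2\,\frac{T}{2\omega}\,\bar g^2\,Y'(\bar u)\operatorname{Im}p(i\omega,\bar u)+O(\eta^3|d|). \tag{16}$$

For physical parameters, $|d|\le D$. By (15), (16) and Lemma 1, there are $D_1,\eta_2>0$ such that all multipliers have modulus at most $1-c\eta^2D$ whenever $D\le D_1$ and $0<\eta\le\eta_2$. This gives **C1** for $D\le D_1$. For $D\ge D_1$, apply the first case with $\gamma$ replaced by $\min(\gamma,D_1)$. ∎

**Remark 2.** If $I\subset(0,(1-\gamma)a^2)$ and $d_0\ge1$, claims **C1** and **C2** cover the family $\mathcal H$ of Proposition 1. Thus no $C^1$ time-invariant controller has both properties, whatever its order. The order of (9) is also minimal, because a memoryless law $u=h(t,y)$ cannot supply two different values of $\bar u$ at $y=y_\star$.

**Remark 3.** The time scale in **C3** is optimal. By (2), every control gives $|x(t)|\le t$ when $x(0)=0$, while $\bar x_1\ge d_2y_\star^2$. Even with known parameters and full state feedback, reaching half the equilibrium current takes time at least $d_2y_\star^2/2$. For fixed $\eta$, controller (9) reaches any fixed tolerance within a constant multiple of $d_2$.

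## 5 Concluding Remarks and Future Research

When the inductor resistance is unknown and the load is unbounded, the static designs discussed in [1] have no exact counterpart. Adding one time-invariant $C^1$ state does not give global regulation, and adding any number does not give it together with local exponential stability. One integrator with a sinusoidal gain achieves both, given a margin from the maximum power limit and a lower bound on the damping.

Several questions remain. We do not claim that a fixed tuning of (9) is globally stabilizing as $D\to0$, and we have not removed the margin $\gamma$. We do not know whether a time-invariant controller of order two or more can regulate all of $\mathcal H$ without exponential stability. Finally, the threshold $\eta_0$ has not been evaluated numerically, and all results concern the averaged model. Practical tuning and the effect of switching need a separate study.

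## Appendix A Proof of Lemma 3

We first bound the period map by a multiple of $\varepsilon$ for *complex* $\eta$ and $r$. Cauchy's estimates then pass this factor to the Taylor remainders.

Fix $z\in\mathbb R$, and with it $s$, $g$ and $m$. Let $\eta\in\mathbb C$ and $r\in\mathbb C^2$, with $|\eta|<2\eta_1\le1$ and $|r|<M_1+1$. Put $S:=|r|+g|m|$, which is uniformly bounded. Denote the controller state by $\zeta(t)$. Let $\delta:=w-W(s)$, and let $\delta_y$ be its output component. Since (10) is affine in $u$,

$$\dot\delta=A(u)\delta+(u-s)b(s),\qquad \dot\zeta=\eta\cos(\omega t)(m+\delta_y),\qquad u=\sigma(\zeta),$$

with $\delta(0)=r+\eta\Gamma(z)=O(S)$ and $\zeta(0)=z$.

**A priori bounds.** On the complex disc $|\zeta-z|\le1$ we have $|1+e^{-\zeta}|\ge\cos(1)\,(1+e^{-\operatorname{Re}\zeta})$. Thus $\sigma$ is holomorphic there, with $|\sigma|\le C$ and $|\sigma'|\le Cg$.

Consider any initial subinterval of $[0,T]$ on which $\zeta$ stays in this disc, and let $|\cdot|_\infty$ be the supremum over it. The two equations for $\delta$ give

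$$|\dot\delta_1|\le C\varepsilon(|\delta|+|u-s|),\qquad |\delta_2|_\infty\le|\delta_2(0)|+C|\delta_1|_\infty+C|u-s|_\infty .$$

By Gronwall's inequality, $|\delta|_\infty\le C(S+g|\zeta-z|_\infty)$. Also, $|\zeta-z|_\infty\le T|\eta|(|m|+|\delta|_\infty)$. For small $\eta_1$ these imply

$$|\zeta-z|_\infty\le C|\eta|(|m|+S)\le\tfrac12 .$$

So the solution exists on $[0,T]$ and is holomorphic in $(\eta,r)$. It satisfies

$$|\delta|+|u-s|+|\dot u|\le CS,\qquad |\dot w_1|\le C\varepsilon S. \tag{17}$$

This proves the last assertion of the lemma.

Define

$$Z:=\zeta(T)-z,\qquad \Delta:=\delta(T)-\eta\Gamma(z)-e^{TA(s)}r .$$

We have $\Delta_1=[\delta_1(T)-\delta_1(0)]-[(e^{TA(s)}r)_1-r_1]$. Applying (17) both at $\eta$ and at $\eta=0$ gives

$$|\Delta_1|+\varepsilon|\Delta_2|\le C\varepsilon S. \tag{18}$$

**The cancellation.** We claim that

$$|Z|\le C\varepsilon S. \tag{19}$$

If $y=w_1$, then $Z=\eta\int_0^T\cos(\omega t)[w_1(t)-w_1(0)]\,dt$, and (19) follows from (17).

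If $y=w_2$, put $\ell:=w_2-uw_1$. Then

$$\varepsilon\dot\ell=-\ell-\varepsilon\frac{d}{dt}(uw_1),\qquad \ell(0)=\delta_2(0)-s\delta_1(0)=O(S).$$

By (17), $\frac{d}{dt}(uw_1)=O(S)$, so $\int_0^T|\ell|\,dt\le C\varepsilon S$. With $e:=\ell+u\,[w_1-w_1(0)]$, it follows that

$$\dot\zeta=\eta\cos(\omega t)\,[\sigma(\zeta)w_1(0)-y_\star+e(t)],\qquad \int_0^T|e|\,dt\le C\varepsilon S .$$

Without the term $e$, the solution is $\Psi(\sin(\omega t)/\omega)$, where

$$\Psi'=\eta\,[\sigma(\Psi)w_1(0)-y_\star],\qquad\Psi(0)=z .$$

For small $\eta_1$ this solution stays in the disc, and it returns *exactly* to $z$ at time $T$. Gronwall's inequality now gives (19).

**Cauchy's estimates.** By (18) and (19), the holomorphic map

$$H(\eta,r):=(Z/\varepsilon,\ \Delta_1/\varepsilon,\ \Delta_2)$$

satisfies $|H|\le CS$. It vanishes at $\eta=0$, so $H/\eta$ is holomorphic and uniformly bounded. For $|\eta|\le\eta_1$ and $|r|\le M_1$, Cauchy's estimate in $r$ gives

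$$H(\eta,r)=H(\eta,0)+O(|\eta||r|).$$

Moreover, $|H(\eta,0)|\le Cg|m|$. For $k=2,3$, the sum of the terms of order at least $k$ in its Taylor series is therefore $O(|\eta|^kg|m|)$.

**The Taylor coefficients.** Set $r=0$. Then $\zeta=z+\eta m\sin(\omega t)/\omega+\cdots$ and $\delta=\eta\delta^1+\cdots$, where

$$\dot\delta^1=A(s)\delta^1+b(s)\,gm\,\frac{\sin\omega t}{\omega},\qquad \delta^1(0)=\Gamma(z).$$

By the definition of $\Gamma$, the solution is the periodic function $\delta^1=gm\operatorname{Im}[e^{i\omega t}q(s)]/\omega$. Hence $\Delta(\eta,0)$ has no linear term. Neither does $Z(\eta,0)$, and its quadratic coefficient is

$$\int_0^T\cos(\omega t)\,\delta^1_y\,dt=\frac{T}{2\omega}\operatorname{Im}p(i\omega,s)\,gm .$$

For real data this proves (11), together with

$$|Z|+\|\Delta\|\le C\varepsilon(\eta|r|+\eta^2g|m|).$$

Finally, $z\mapsto W(\sigma(z))+\eta\Gamma(z)$ is uniformly Lipschitz. So $r^+=e^{TA(s)}r+\Delta+O(|Z|)$, which gives (12). ∎
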